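# Sharp Overshoot Bounds for EIP-1559 under Bounded Elasticity or Random Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ethereum's EIP-1559 adjusts a base fee so that blocks meet a target size on average. Leonardos, Reijsbergen, Monnot and Piliouras proved that the long-run average exceeds the target by between 0 and 6.27%, even if the fee is chaotic. We determine how this range depends on the market. In their mean-field model with Ethereum's parameters, we find the exact worst-case overshoot over demands of elasticity at most $\eta$, for every $\eta\le48$. It is zero up to $\eta=16$, rises along an explicit curve, and equals $1/18$ from $\eta\approx24.54$ to $48$. A cycle of period two attains it, although the class contains chaotic markets. For random arrivals, we find the best bounds that hold for all valuation distributions. In a fluid model with exponential block times, the lower bound rises from 0 to $\approx3.08\%$.

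## 1 Introduction

Every node of a blockchain executes every transaction, so the protocol must limit the average load of its blocks. Ethereum does this through a price. Under EIP-1559 [1], transactions pay a *base fee* that rises after a block above the target size and falls after a block below it.

The base fee can be chaotic even when demand is stationary [2]. Leonardos et al. [3] showed that the time-average block size nevertheless lies between the target $T$ and $\approx1.0627\,T$. Work from October 2026 still uses this bound [4]. Neither endpoint can be improved for all markets at once. However, the interval is the same for every market, and [3] leaves open how the average depends on user valuations and on the block creation protocol.

In this paper, we give sharp answers to both questions.

- **Valuations.** For mean-field demand and Ethereum's parameters, we compute the worst-case overshoot exactly for every elasticity bound $\eta\le48$ (Theorem 1). For general parameters, we compute it exactly near the onset of instability and strictly improve the upper bound at every finite elasticity (Theorem 2).
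- **Block creation.** For a given law of random arrivals, under a mild regularity assumption, we find the smallest closed interval containing the long-run averages of all valuation distributions (Theorem 3). For fluid demand with exponential block times, both ends improve on [3] (Theorem 4).

**Outline:** Section 2 reviews earlier work and Section 3 fixes the model. Section 4 describes the trajectories of the base fee, and Section 5 proves the bounds. Sections 6 and 7 discuss their scope. The lemmas are proved in Appendix A.

## 2 Background and Related Work

**EIP-1559:** A full block multiplies Ethereum's base fee by $9/8$, and an empty block multiplies it by $7/8$. The product is below one, so a fee that oscillates without drifting requires blocks that are more than half full on average. Buterin pointed this out informally [5].

**Related work:** The closest result is Theorem 1 of [3], whose telescoping of the logarithmic fee is our starting point. In [2], the fee is shown to enter a window around the market-clearing price, to converge for small learning rates, and to be Li–Yorke chaotic in some markets. Zhou et al. [4] linearize the dynamics and obtain the local stability condition $d\eta<2$, where $d$ is the learning rate. Our bounds are global and extend beyond this threshold. Exponential update rules avoid the overshoot [3, 6]. The distortion of the fee by variable block times motivates EIP-4396 [7].

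**Techniques:** Bounding a time average by adding a telescoping potential is standard in ergodic optimization [8]. The potential in Theorem 4 adapts the descent lemma for gradient methods.

## 3 Model and Notation

*Base fee and target:* Fix a target $T$, a block limit $kT$ with $k>1$, and a learning rate $d\in(0,1)$. Ethereum uses $k=2$ and $d=1/8$. Block $n$ has size $g_n=Ty_n$ with $y_n\in[0,k]$. Writing $c=1-d$, we have

$$b_{n+1}=b_n(c+dy_n),\qquad b_1>0,\qquad G_N=\frac1N\sum_{n=1}^Ng_n .$$

The *overshoot* is $\limsup_N G_N/T-1$. We do not assume that $G_N$ converges. Put

$$A=\ln(c+dk),\qquad B=-\ln c,\qquad U=\frac{kB}{A+B}.$$

For $k=2$, the interval of [3] is $[T,UT]$.

*Mean-field demand:* Let $\bar F(b)$ be the probability that a valuation is at least $b$, and let $\lambda T$ be the arrival rate. As in [3], the mean-field model is $y_n=y(b_n)$, where $y(b)=\min\{k,\lambda\bar F(b)\}$.

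*Elasticity:* A mean-field market has *elasticity at most* $\eta$ if $y(b^*)=1$ for some $b^*>0$ and

$$\bar F(b')\ge (b/b')^{\eta}\,\bar F(b)\tag{1}$$

for all $b\le b'$ in the window $[e^{-B}b^*,e^{A}b^*]$. For a density $f$, this says that $bf(b)/\bar F(b)\le\eta$ in the window. The function $y$ then satisfies (1) as well. Let $\Omega(\eta)$ be the supremum of the overshoot over all such markets and all initial fees. It is nondecreasing in $\eta$.

*Random arrivals:* In the random model, the conditional law of $y_n$ given the past is $Q_{p_n}$, where $p_n=\bar F(b_n)$ and $(Q_p)_{p\in[0,1]}$ is a fixed family of laws on $[0,k]$. Define

$$M(p)=\mathbb E_{Q_p}[y],\qquad S(p)=\mathbb E_{Q_p}[\ln(c+dy)].$$

We assume that $Q_0$ is the point mass at 0, that $M$ and $S$ are continuous, and that $S$ is nondecreasing with a unique zero $p^*\in(0,1)$. Valuations are finite, and they are positive with probability greater than $p^*$.

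Two examples meet the assumptions on $Q_p$ whenever $S(1)>0$. One is the discrete model $g_n=\min\{kT,\mathrm{Bin}(N_n,p_n)\}$ of [3], with i.i.d. arrival counts $N_n$. The other is the fluid model $y_n=\min\{k,\lambda p_n\xi_n\}$, with i.i.d. block times $\xi_n>0$.

## 4 Base Fee Dynamics: Steps and Runs

The *step* at block $n$ is $s_n=\ln(b_{n+1}/b_n)\in[-B,A]$. For a nonempty block, $\ln y_n=\phi(s_n)$, where

$$\phi(s)=\ln\frac{e^s-c}{d},\qquad \phi'(s)=\frac1{\theta(s)},\qquad\theta(s)=1-ce^{-s}.$$

On $(-B,\infty)$, the derivative $\phi'(s)=\sum_{j\ge0}c^je^{-js}$ is positive, decreasing and strictly convex. Hence

$$H(t)=\frac{\phi(t)-\phi(-t)}{t}=\int_0^1\big(\phi'(ut)+\phi'(-ut)\big)\,du$$

increases strictly from $2/d$ to $\infty$ on $(0,B)$. Set $\hat a=H^{-1}(\eta)$ if $\eta>2/d$, and $\hat a=0$ otherwise. Let

$$a=a(\eta)=\min\{\hat a,A\}.$$

For $\eta\ge2/d$ we use three further functions.

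- $X(s)=|\phi(s)|/\eta$. The difference $\alpha-X(\alpha)$ increases for $\alpha\ge0$, because $\phi'\le1/d$ there.
- $P(\alpha)\in[0,B)$ solves $X(-P(\alpha))=\alpha-X(\alpha)$. It is increasing, with $P(0)=0$ and $P(\hat a)=\hat a$.
- $q(\beta)=\beta-X(-\beta)$. It is concave on $[0,B)$, with its maximum at $\beta_c=B+\ln(1-1/\eta)$.

A *run* is a maximal sequence of consecutive steps of one sign. Write $x_n=\ln(b_n/b^*)$.

**Lemma 1.** *Let a mean-field market have elasticity at most $\eta$, where $\eta\ge2/d$. Then $(x_n)$ is bounded. Either $g_n\to T$, or there are infinitely many runs and all but finitely many satisfy the following.*

*(a) Every step has $x_n\in[-B,A]$ and $|x_n|\ge X(s_n)$.*

*(b) Steps are directed toward 0, their lengths do not increase within the run, and only the last one crosses 0.*

*(c) An up-run with last step $\alpha$ ends in $(0,\alpha-X(\alpha)]$. A down-run with last step $-\beta$ ends in $[-q(\beta),0)$.*

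By (a) and (c), the down-steps that follow a last up-step $\alpha$ have length at most $P(\alpha)$. Likewise, the up-steps $\alpha$ that follow a last down-step $-\beta$ satisfy $X(\alpha)\le q(\beta)$. When proving upper bounds, we always assume the second alternative of the lemma and discard the exceptional runs.

**Lemma 2.** *In the random model, $(\ln b_N)/N\to0$ almost surely.*

Write $\langle\cdot\rangle$ for the average over $n\le N$. In both models $\langle s_n\rangle\to0$. Therefore, for every constant $\nu$,

$$d\Big(\frac{G_N}T-1\Big)=\cosh a-1+\langle\Lambda(s_n)\rangle+o(1),\qquad\text{where }\Lambda(s)=e^s-\cosh a-\nu s.\tag{2}$$

We also write $\Phi(s)=e^s-1-s$. The ratio $\Phi(s)/s^2$ is increasing and tends to $1/2$ at 0.

## 5 Analysis: Sharp Bounds on Average Block Sizes

### 5.1 Bounded Elasticity

Our main result concerns Ethereum's parameters.

**Theorem 1.** *In the mean-field model with $d=1/8$ and $k=2$, every $0<\eta\le48$ satisfies*

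$$\Omega(\eta)=8\big(\cosh a(\eta)-1\big).$$

*In particular, $\Omega(\eta)=0$ for $\eta\le16$, and $\Omega(\eta)=1/18$ for $\eta_1\le\eta\le48$, where $\eta_1=H(A)=\ln18/\ln(9/8)\approx24.54$.*

| Elasticity bound $\eta$ | $\le16$ | 17 | 18 | 20 | 22 | $\eta_1$ to 48 |
|---|---|---|---|---|---|---|
| Bound of [3] | 6.27% | 6.27% | 6.27% | 6.27% | 6.27% | 6.27% |
| $\Omega(\eta)$, rounded | 0 | 1.3% | 2.3% | 3.8% | 4.7% | 5.6% |

Informally, no trajectory overshoots more than the widest possible alternation of one large and one small block. This is not a consequence of convergence to such a cycle. For $\eta\ge22.2$, the class contains a market with the 3-cycle of steps $A,-A/2,-A/2$, and so it contains Li–Yorke chaotic markets.

The next theorem treats general parameters and supplies the first part of the proof.

**Theorem 2.** *In the mean-field model, let $d\in(0,1)$ and $k>1$.*

*(i) We have $\Omega(\eta)\ge(\cosh a-1)/d$. Equality holds if $\eta\le2/d$, in which case $g_n\to T$ from every initial fee. It also holds if $\eta>2/d$ and $\hat a\le\min\{A,\beta_c\}$.*

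*(ii) For every finite $\eta\ge2/d$,*

$$1+\Omega(\eta)\le k\,\frac{P(A)+Ae^{-\eta A}}{A+P(A)}<U .$$

*(iii) As $\eta\to\infty$, $1+\Omega(\eta)\to U$.*

*Proof.* (i) If $a=0$, the lower bound is attained at $b^*$. Otherwise take $\lambda=k$ and $\bar F(b)=\min\{1,b^{-H(a)}\}$, which has elasticity at most $H(a)\le\eta$. Start at the fee $b_1\ge1$ with $\ln y(b_1)=\phi(a)$. The steps alternate between $a$ and $-a$, so the overshoot is $(\cosh a-1)/d$.

For the upper bound we may assume $\eta\ge2/d$. Let $\alpha=\limsup s_n$, $\beta=\limsup(-s_n)$ and $\tilde\beta=\min\{\beta,\beta_c\}$. Lemma 1 gives $\beta\le P(\alpha)$ and $X(\alpha)\le q(\tilde\beta)$. Thus

$$X(\alpha)+X(-\tilde\beta)\le t:=\min\{\alpha,\tilde\beta\}.$$

It follows that $X(t)+X(-t)\le t$, so $t\le\hat a$. If $\tilde\beta\le\hat a$, then $X(\alpha)\le q(\hat a)=X(\hat a)$, because $\hat a\le\beta_c$. So $\alpha\le\hat a$ in either case, and then $\beta\le P(\hat a)=\hat a$.

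We have shown that $\limsup|s_n|\le a$. If $a=0$, this gives $g_n\to T$. Otherwise take $\nu=(\sinh a)/a$. The convex function $\Lambda$ vanishes at $\pm a$, so it is nonpositive between them, and (2) applies.

(ii) Eventually $s_n\in[-P(A),A]$. Bound the strictly convex function $(e^s-c)/d$ by its chord on this interval, and use $\langle s_n\rangle\to0$. The values at the endpoints are $ke^{-\eta A}$ and $k$, which gives the stated bound. The chord on the larger interval $[-B,A]$ gives the larger value $U$.

(iii) Choose $\beta<B$ with $A,\beta\in\delta\mathbb Z$ for some $\delta>0$. Take $\lambda=k$ and a demand whose step is $A$ for $\ln b\le-\delta/2$ and $-\beta$ for $\ln b\ge\delta/2$. Interpolate $\ln y$ linearly in $\ln b$ in between, and cut demand off far above the window. This market has finite elasticity. A trajectory starting at $\ln b_1=\delta/2$ uses only the steps $A$ and $-\beta$, so it attains the chord bound for $[-\beta,A]$. Now let $\beta\uparrow B$. ∎

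For larger elasticities, steps longer than $a$ can recur forever. The following lemmas show that other steps compensate for them. All three assume $d=1/8$ and $k=2$.

**Lemma 3.** *Let $18\le\eta\le\eta_1$. Then $0<P'(a)<1$, and*

$$\nu=\cosh a+\frac{1+P'(a)}{1-P'(a)}\sinh a\tag{3}$$

*satisfies $\nu\ge e^A$. With this $\nu$, we have $\Lambda(\alpha)+\Lambda(-\beta)\le0$ whenever $0\le\alpha\le A$ and $0\le\beta\le P(\alpha)$.*

**Lemma 4.** *With $\eta$ and $\nu$ as in Lemma 3, we have $\Lambda(\alpha)+\Lambda(-\gamma)+\Lambda(-\beta)\le0$ whenever*

$$0\le\alpha\le A,\quad X(\alpha)\le q(\beta_c),\quad0\le\beta\le\gamma,\quad\gamma+X(-\beta)\le\alpha-X(\alpha).$$

**Lemma 5.** *Let $\eta=48$, so that $a=A$, and let $\nu=(\sinh A)/A$. There is a bounded function $W$ on $[-B,A]$ such that all but finitely many runs satisfy*

$$\sum_{\text{run}}\Lambda(s_n)\le W(\text{start})-W(\text{end}).$$

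*Proof of Theorem 1.* The lower bound is in Theorem 2(i). We prove the upper bound in three ranges.

*Range $\eta\le18$.* By Theorem 2(i), it suffices to check $\hat a\le\min\{A,\beta_c\}$ for $16<\eta\le18$. The inequality $\hat a\le\beta_c$ is equivalent to $\phi'(-\hat a)\le H(\hat a)$. The integral formula for $H$ gives $H'(t)\le|\phi''(-t)|/2$, so $\phi'(-t)-H(t)$ is increasing. At $t=0.076<A$, we have $\phi'(-t)<17.9$ and $H(t)>18$. Both conditions follow.

In the other two ranges, it suffices by (2) to bound the partial sums of $\Lambda(s_n)$ from above. Since $\Lambda(0)\le0$, we have $\Lambda(s)\le C|s|$ on $[-B,A]$ for some constant $C$. A run has total length at most $A+B$, so an unfinished run contributes at most a constant.

*Range $18\le\eta\le\eta_1$.* Use (3). Since $\nu\ge e^A$, every up-step has $\Lambda(\alpha)\le\Lambda(0)\le0$. Group the last step $\alpha$ of each up-run with the next down-run $-\beta_1,\dots,-\beta_j$.

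If $j=1$, the group has nonpositive sum by Lemma 3. If $j\ge2$, put $\gamma=\beta_1+\dots+\beta_{j-1}$. Convexity and $\Lambda(0)\le0$ give $\sum_{i<j}\Lambda(-\beta_i)\le\Lambda(-\gamma)$. By Lemma 1, the triple $(\alpha,\gamma,\beta_j)$ meets the hypotheses of Lemma 4, so this group also has nonpositive sum.

*Range $\eta_1\le\eta\le48$.* The inequalities of Lemma 5 telescope. Hence $\Omega(\eta)\le\Omega(48)\le8(\cosh A-1)=1/18$. ∎

### 5.2 Random Arrivals

Let $\mathcal C$ be the convex hull of the curve $\{(S(p),M(p)):0\le p\le1\}$, and define

$$[M_-,M_+]=\{\mu:(0,\mu)\in\mathcal C\}.$$

**Theorem 3.** *In the random model of Section 3, almost surely*

$$M_-T\le\liminf G_N\le\limsup G_N\le M_+T .$$

*For either endpoint and every $\varepsilon>0$, some bounded valuation distribution puts all limit points of $G_N/T$ within $\varepsilon$ of that endpoint almost surely.*

*Moreover, $M_-\ge1$, strictly unless $Q_{p^*}$ is the point mass at 1. Also $M_+\le U$, strictly if every $Q_p$ with $p>0$ gives positive mass to $(0,k)$.*

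Thus noise in the arrivals typically narrows the interval of [3] at both ends.

*Proof.* The strong law for bounded martingale differences gives $\langle y_n-M(p_n)\rangle\to0$ and $\langle s_n-S(p_n)\rangle\to0$. The point $(\langle S(p_n)\rangle,\langle M(p_n)\rangle)$ lies in the compact set $\mathcal C$, and its first coordinate tends to 0 by Lemma 2. This proves the bounds.

The comparisons with 1 and $U$ follow by averaging

$$-B+(A+B)y/k\le\ln(c+dy)\le d(y-1).$$

Equality holds on the left only at $y\in\{0,k\}$, and on the right only at $y=1$.

For sharpness, note that $(0,M_\pm)$ lies on the boundary of $\mathcal C$. It is therefore either the curve point at $p^*$, or lies on a segment joining curve points with $S(p')>0>S(p'')$. The first case is a limit of the second, so consider such a segment.

Let $\bar F$ equal $p'$ on $(0,1]$, $p''$ on $(1,e^L]$, and 0 beyond. Put $x_n=\ln b_n$, and let $W'(x)=\min\{x^+/L,1\}$. Then

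$$W(x_{n+1})-W(x_n)\le W'(x_n)s_n+\frac{(A+B)^2}{2L},\qquad W'(x_n)S(p_n)\le-B\,\mathbf 1\{x_n>L\}.$$

Average these inequalities and apply Lemma 2 and the martingale law. The upper frequency of $\{x_n>L\}$ is at most $(A+B)^2/(2BL)$. At all other times $p_n\in\{p',p''\}$. So every limit point of $(0,G_N/T)$ is within $O(1/L)$ of the point where the segment meets the vertical axis. Take $L$ large. ∎

### 5.3 Exponential Block Times

Under Proof-of-Work, block times are approximately exponential. Consider the fluid model with $d=1/8$, $k=2$, and $\xi_n$ exponential with mean 1. We parametrize by the intensity $m=\lambda p$. Integrating tail probabilities gives

$$M(m)=\int_0^2e^{-z/m}\,dz,\qquad S(m)=-B+\int_0^2\frac{e^{-z/m}}{7+z}\,dz .$$

The zero of $S$ is $m^*\approx1.322$.

**Theorem 4.** *In this model, for every $\lambda>m^*$,*

$$M_-=M(m^*)\approx1.0308,\qquad M_+=\frac{B\,M(\lambda)}{B+S(\lambda)} .$$

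*If (1) holds on all of $(0,\infty)$ with $\eta<7$, the overshoot is almost surely at most $(M_--1)/(1-\eta/7)$.*

At the rate $\lambda=4$ used in the systematic simulations of [3], the sharp range of the overshoot is about $[3.08\%,5.17\%]$. If the elasticity is at most 1 everywhere, the overshoot lies between 3.08% and 3.60%.

*Proof.* Let $\mu$ and $v$ be the mean and variance of the density $\pi(z)\propto\frac{z}{7+z}e^{-z/m}$ on $[0,2]$. Differentiation gives

$$R(m):=\frac{M'(m)}{S'(m)}=7+\mu,\qquad \frac{dR}{d\ln m}=\frac vm>0 .$$

So $M$ is a convex function of $S$. The lower boundary of $\mathcal C$ is the curve itself, and the upper boundary is the chord from $(-B,0)$ to $(S(\lambda),M(\lambda))$. This gives $M_\pm$. Convexity also gives

$$M(m)-M_-\le R(m)S(m).\tag{4}$$

We next show that $v/m\le1.09$. For $m\ge1$ this follows from $v\le1$. For $m\le1$, integrate the derivative of $(z-\mu)z\pi(z)$ over $[0,2]$ to get

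$$0\le\mu+\mathrm{Cov}_\pi\Big(z,\frac7{7+z}\Big)-\frac vm\le\mu-\frac vm .$$

Since $\pi(z)/(ze^{-z})$ is decreasing, $\mu\le(2-10e^{-2})/(1-3e^{-2})<1.09$.

Let $m_n=\lambda\bar F(b_n)$ and $W'(x)=-R(\lambda\bar F(e^x))$. Then $W'$ is bounded and $1.09\eta$-Lipschitz, so

$$W(\ln b_{n+1})-W(\ln b_n)\le-R(m_n)s_n+0.545\,\eta s_n^2 .$$

By Lemma 2, the martingale law and (4), it follows that

$$G_N/T-M_-\le0.545\,\eta\langle s_n^2\rangle+o(1).$$

For $s\ge-B$ we have $s^2\le2.091\,\Phi(s)$, because $B^2/\Phi(-B)<2.091$. Also $\langle\Phi(s_n)\rangle=(G_N/T-1)/8+o(1)$. Since $0.545\cdot2.091/8<1/7$, rearranging proves the claim. ∎

## 6 Discussion

**Range of elasticities.** Published estimates vary widely. The intensive-margin estimate of [9] is near 0.006, while [4] quotes values between 9.09 and 16.29. All of these lie in the range of Theorem 1. So does the shifted exponential demand in Figure 3 of [3] at $\lambda=4$, whose elasticity in the window is below 47.7. Condition (1) excludes distributions whose support ends inside the window.

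**Block times.** The overshoot measured in [3] was about 2.9% under Proof-of-Work and 2.0% under Proof-of-Stake. The authors suggest two causes for the drop: less variable block times and shorter block times. In the fluid model, the lower bound of Theorem 4 does not depend on the mean block time, whereas constant block times reduce it to zero. This favors the first cause. The value 3.08% involves no fitted parameter, but it is slightly above the measurement, so the model does not describe the chain exactly.

**The block limit.** It is remarked in [3] that the bounds do not depend on $k$. Theorem 2(iii) shows that the upper bound does. For $d=1/8$ and $k=4$, the overshoot can approach $U-1\approx18.2\%$.

## 7 Conclusions

For mean-field demand with Ethereum's parameters and elasticity at most $\eta\le48$, the worst-case overshoot is attained by a fixed point or a two-cycle. For random arrivals, the best bounds over all valuations are the endpoints of a slice of a planar convex hull.

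We have not determined $\Omega(\eta)$ for $\eta>48$. There we know that it is at least $1/18$, stays strictly below the bound of [3], and tends to that bound. For other values of $d$ and $k$, the exact value is open outside the range of Theorem 2(i).

## References

1. V. Buterin, E. Conner, R. Dudley, M. Slipper, I. Norden, A. Bakhta. EIP-1559: Fee market change for ETH 1.0 chain. 2019.
2. S. Leonardos, B. Monnot, D. Reijsbergen, S. Skoulakis, G. Piliouras. Dynamical analysis of the EIP-1559 Ethereum fee market. arXiv:2102.10567.
3. S. Leonardos, D. Reijsbergen, B. Monnot, G. Piliouras. Optimality despite chaos in fee markets. arXiv:2212.07175.
4. Y. Zhou, J. Xiao, X. Wang, R. Cheng, S. Zhang. On the (in)stability of adaptive fee mechanisms in multi-chain systems. arXiv:2610.23305.
5. V. Buterin. Forum post on the increase in chain capacity after the London upgrade. 2021 (cited from memory).
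6. M. Babaioff, N. Nisan. On the welfare of EIP-1559 with patient bidders. arXiv:2502.20031.
7. A. Dietrichs. EIP-4396: Time-aware base fee calculation. 2021.
8. O. Jenkinson. Ergodic optimization in dynamical systems. arXiv:1712.02307.
9. P. Anchuri, A. Mamageishvili. Price elasticity of gas demand on L1 and L2: Evidence from Ethereum and Arbitrum. arXiv:2606.13555.

## A Omitted Proofs

Decimal bounds below are values of explicit elementary expressions, rounded in the safe direction. For Ethereum's parameters, $A=0.117783\ldots$ and $B=0.133531\ldots$.

### Proof of Lemma 1

Since $y$ is nonincreasing, $s_n>0$ implies $x_n<0$, and $s_n<0$ implies $x_n>0$. If some $s_n=0$, the fee is constant from then on. If the steps eventually have one sign, then $x_n$ is eventually monotone and bounded, so $s_n\to0$. In both cases $g_n\to T$.

Otherwise there are infinitely many runs. The first crossing of 0 lands in $[-B,A]$, and this interval is invariant. There, (1) gives $|\phi(s_n)|=|\ln y_n|\le\eta|x_n|$, which is (a). Monotonicity of $y$ gives (b). Applying (a) to the last step of a run gives (c). ∎

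### Proof of Lemma 2

Choose $L\ge|\ln b_1|$ so that $S(\bar F(b))$ is negative for $\ln b>L$ and positive for $\ln b<-L$. The martingale $Z_N=\sum_{n\le N}(s_n-S(p_n))$ has bounded increments, so $\max_{n\le N}|Z_n|=o(N)$ almost surely. Summing from the last visit of $\ln b_n$ to $(-\infty,L]$ gives

$$\ln b_{N+1}\le L+A+2\max_{n\le N}|Z_n|.$$

The lower bound is symmetric. ∎

### Proof of Lemma 3

*Step 1: derivatives of $P$.* For $\alpha\in[0,A]$, put

$$\theta_+=\theta(\alpha),\qquad\theta_-=\theta(-P(\alpha)),\qquad\rho=\theta_-/\theta_+\le1,\qquad\ell=\eta\theta_+-1\ge\tfrac54 .$$

Differentiating $\phi(\alpha)-\phi(-P)=\eta\alpha$ gives $P'=\rho\ell>0$ and

$$-P''=\frac{\theta_-}{\theta_+^2}\big[(1-\theta_-)\ell^2-(1-\theta_+)\big]\ge\frac{\theta_-(1-\theta_-)}{\theta_+^2}(\ell^2-1)>0.\tag{5}$$

So $P$ is strictly concave. Since $P(0)=0$ and $P(a)=a$, there is a unique $\alpha_1\in(0,a)$ with $P'(\alpha_1)=1$, and $P'(a)<1$. The identity $\theta(s)=de^{\phi(s)-s}$ gives

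$$\ln(1/\rho)=\eta\alpha-\alpha-P(\alpha),\tag{6}$$

which is convex in $\alpha$.

*Step 2: on $[\alpha_1,A]$ we have*

$$1/\rho\le\ell^2-\ell+1.\tag{7}$$

At $\alpha_1$ we have $1/\rho=\ell$, so (7) holds there. By (6), $\eta\alpha_1\ge\ln(5/4)$. Since $\ell'\ge7\eta/9$, it follows that $\ell(\alpha_1)>1.4$.

The function $\ln(\ell^2-\ell+1)$ is increasing and concave for $\ell\ge1.4$, and $\ell$ is increasing and concave in $\alpha$. After taking logarithms, (7) thus compares a convex function of $\alpha$ with a concave one. It remains to check $\alpha=A$, where

$$\ell=\tfrac29\eta-1,\qquad1/\rho=\tfrac29+\tfrac79(9/8)^\eta .$$

The same convexity argument, now in $\eta$, reduces this to $\eta=18$ and $\eta=25$. At these values, $1/\rho$ is below $6.71$ and $15.01$, while $\ell^2-\ell+1$ is at least $7$ and $17.19$.

*Step 3: on $(\alpha_1,A]$ we have*

$$\rho(1-\rho)(\ell^2-1)\ge(1-P')(1+P'^2).\tag{8}$$

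Dividing by $P'(1-P')$, this becomes

$$\Big(\ell-\frac1\ell\Big)\frac{1-\rho}{1-\rho\ell}\ge\rho\ell+\frac1{\rho\ell}.$$

For fixed $\ell>1$ and $\rho<1/\ell$, the left side increases in $\rho$ and the right side decreases. By (7), it suffices to take $\rho=1/(\ell^2-\ell+1)$. The left side is then $\ell+1$, and the right side is at most $\ell+1/\ell$.

*Step 4: conclusion.* On $(\alpha_1,A]$, let

$$V=e^{-P}+\frac{e^\alpha-e^{-P}}{1-P'} .$$

Then

$$(1-P')^2V'=(1-P')(e^\alpha+e^{-P}P'^2)+(e^\alpha-e^{-P})P''.$$

Use $e^{-P}\le e^\alpha$, the identity $e^\alpha-e^{-P}=e^\alpha(\theta_+-\theta_-)/(1-\theta_-)$, and (5). The right side is at most

$$e^\alpha\big[(1-P')(1+P'^2)-\rho(1-\rho)(\ell^2-1)\big],$$

which is nonpositive by (8). So $V$ is nonincreasing, and $\nu=V(a)\ge V(A)\ge e^A$.

Let $K(\alpha)=\Lambda(\alpha)+\Lambda(-P(\alpha))$. Its derivative is

$$K'=e^\alpha-e^{-P}+(P'-1)(\nu-e^{-P}).$$

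This is nonnegative on $[0,\alpha_1]$, and equals $(1-P')(V-\nu)$ on $(\alpha_1,A]$. Hence $K\le K(a)=0$. Finally, $\Lambda(-\beta)$ increases in $\beta\ge0$, which proves the lemma. ∎

### Proof of Lemma 4

Concavity of $\phi$ gives $X(-\beta)\ge8\beta/\eta$ and $X(\alpha)\ge\alpha\ln2/(\eta A)$. Put

$$h=A-\frac{\ln2}\eta,\qquad w=\frac{\eta A-\ln2}{\eta+8}.$$

Both increase with $\eta$. The hypotheses place $(\gamma,\beta)$ in $\alpha/A$ times the triangle with vertices $(0,0)$, $(h,0)$ and $(w,w)$. The sum $\Sigma=\Lambda(\alpha)+\Lambda(-\gamma)+\Lambda(-\beta)$ satisfies

$$\Sigma\le\Phi(\alpha)+\tfrac12(\gamma^2+\beta^2)+(\nu-1)(\gamma+\beta-\alpha)-\tfrac32a^2.\tag{9}$$

*Case $18\le\eta\le19.7$.* Here $2w\le A$ and $h^2\le A^2/2$. So $\gamma+\beta\le\alpha$ and $\gamma^2+\beta^2\le\alpha^2/2$.

Next, $\phi(\alpha)\le\eta q(\beta_c)=\max_{0\le t<B}(\eta t+\phi(-t))$. This maximum increases with $\eta$ and is below $0.622$ at $\eta=19.7$. Since $\phi(0.103)>0.624$, we get $\alpha<0.103$.

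Also $a>0.075$, because $H(0.075)<18$. Using $\Phi(\alpha)\le0.521\alpha^2$ in (9), we obtain

$$\Sigma\le0.771\,(0.103)^2-1.5\,(0.075)^2<0 .$$

*Case $19.7\le\eta\le\eta_1$.* Here $a>0.094$, because $H(0.094)<19.7$. The sum $\Sigma$ is convex in $(\alpha,\gamma,\beta)$, so it suffices to check the vertices

$$(0,0,0),\quad(A,0,0),\quad(A,h,0),\quad(A,w,w).$$

The first three follow from Lemma 3 and $\Lambda(0)\le0$, since $h<0.09<a\le P(A)$. For the last, (9) shows that it suffices to prove

$$\Gamma:=\Phi(A)+w^2+(\nu-1)(2w-A)\le\tfrac32a^2,$$

where $\Phi(A)<0.007217$. For $a\in[a',a'']$, monotonicity gives $\eta\le H(a'')$ and

$$P'(a)=\theta(-a)\Big(\eta-\frac1{\theta(a)}\Big)\le\theta(-a')\Big(H(a'')-\frac1{\theta(a'')}\Big).$$

Substituting into (3) yields the following bounds.

| $[a',a'']$ | $\eta\le$ | $w\le$ | $P'(a)\le$ | $\nu-1\le$ | $\Gamma\le$ | $\frac32a^2\ge$ |
|---|---|---|---|---|---|---|
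| $[0.094,0.103]$ | 20.90 | 0.0612 | 0.627 | 0.46 | 0.0131 | 0.0132 |
| $[0.103,0.110]$ | 22.27 | 0.0638 | 0.531 | 0.37 | 0.0150 | 0.0159 |
| $[0.110,A]$ | 24.54 | 0.0676 | 0.467 | 0.34 | 0.0178 | 0.0181 |

The required inequality holds in every row. ∎

### Proof of Lemma 5

We have $\Lambda(\pm A)=0$, $\Lambda(0)=-1/144$ and $\Lambda(-B)/(B-A)<0.121$. Put $\kappa=1/(144A)$, so that $2.1\kappa>0.123$. By convexity, on $[-B,A]$,

$$\Lambda(s)\le\kappa\psi(s),\qquad\text{where }\psi(s)=2.1(|s|-A)^+-(A-|s|)^+ .$$

If no point of the window has a step below $-A$, take $W=0$. Otherwise, by continuity, some point $r\in(0,A]$ has step exactly $-A$. Since $\phi(-A)=-\ln9$, we have $r\ge(\ln9)/48>A/11$. Define

$$u(x)=\begin{cases}x-r,&x>0,\\x+A-r,&x\le0,\end{cases}\qquad\omega(u)=\max\{2.1u,-u\},\qquad W(x)=\kappa\,\omega(u(x)).$$

Consider a run with $j$ steps and total length $D$. It changes $u$ by $D-A$ if it goes up, and by $A-D$ if it goes down. Let $\Delta$ be the resulting change in $\omega$. We must show that $\sum\psi+\Delta\le0$.

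By Lemma 1(c), up-runs end below $A-(\ln2)/48<0.1034$, and down-runs end above $-q(\beta_c)>-0.0729$.

*Up-runs.* Here $\sum\psi=D-jA$.

- If $D\le A$, then $\Delta\le A-D$, as required.
- If $D>A$, then $j\ge2$. The first $j-1$ steps total less than $0.0729$, and the last is no longer than the first. So $D<0.1458<1.25A$, and $\sum\psi+\Delta\le-0.75A+2.1\cdot0.25A<0$.

*Down-runs with $j\ge2$.* Every step is shorter than $0.1034<A$, so $\sum\psi\le D-2A$.

- If $D\ge A$, then $\Delta\le D-A$. Since $D<0.1763<1.5A$, we get $\sum\psi+\Delta\le2D-3A<0$.
- If $D<A$, then $u$ increases by $A-D$ and ends below $A-r$. With $t=\max\{D,r\}>A/11$, we get $\Delta\le2.1(A-t)\le2A-t\le2A-D$.

*Down-runs with $j=1$.* Let $u$ be the starting value.

- If $u\ge0$, then $D\ge A$. Since $\phi'\ge64$ on $(-B,-A]$, condition (1) gives $64(D-A)\le48u$. So $u$ stays nonnegative, and $\Delta=-2.1(D-A)=-\psi(-D)$.
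- If $u<0$, then $t=A-D\ge0$ and $\psi(-D)=-t$. Concavity of $\phi$ and (1) give
$$\frac{t\ln9}{A}\le\phi(-A+t)-\phi(-A)\le48|u|,$$
so $t\le2.6|u|$. If $t\le|u|$, then $\Delta\le0$. Otherwise $\psi(-D)+\Delta=1.1t-3.1|u|<0$.

This covers all runs. ∎
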